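# Multiclass Classification from Truncated Samples: Efficient Algorithms and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Training sets are often filtered according to the same latent scores that determine their labels. Ilyas, Zampetakis and Daskalakis [IZD20] proposed a general model of this bias with a known filter, and proved that it can be corrected for two classes and an interval filter. We study their model for softmax regression with $q\ge3$ classes, $d$ features, arbitrary covariates and logits of bounded range. If the filter depends only on the label and its winning margin, and the surviving labels are not too unbalanced, a reweighted stochastic gradient method attains the untruncated error rate up to a logarithm. For arbitrary filters that delete each sample with probability at most $\eta$, we find a sharp threshold at $\eta=(1+o(1))\sqrt{2\pi/q}$ as $q\to\infty$. Below it, every filter can be corrected in polynomial time. Above it, the parameters can be unidentifiable, and recovering them is NP-hard under randomized reductions even when polynomially many samples determine them. For inverse-polynomial identifiability and accuracy, we give an algorithm above the threshold with running time $\exp(\tilde O(\eta^2qd))$. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to logarithms for $d\ge\eta^2q$.

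## 1 Introduction

A labeled dataset rarely contains everything that was collected. Annotators skip ambiguous examples, curators discard easy ones, and surveys omit respondents with no clear preference. In each case survival depends on unrecorded scores, which also determine the label. A classifier fitted to the survivors is then biased on the population of interest.

Ilyas, Zampetakis and Daskalakis [IZD20] gave a general model of this situation. A latent vector is generated from the covariates, a known filter decides whether the sample survives, and the learner sees only a label computed from the vector. They proposed stochastic gradient descent (SGD) on the truncated likelihood as a general remedy, and implemented it as a modified cross-entropy loss. Their proofs cover binary probit and logistic regression with a scalar latent variable truncated to an interval. This leaves open whether knowing the filter suffices to correct the standard multiclass model, softmax regression.

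An example shows what changes with many classes. Split $q$ classes into two equal halves. Delete a sample with probability $\eta$ if its label lies in the half whose latent scores are stronger overall. Raising the logits of the first half by a small $u$ raises its log-odds by $u$. But the filter aggregates $q$ scores and so detects the change easily, which lowers the observed log-odds by about $\eta u\sqrt{q/2\pi}$. At $\eta\approx\sqrt{2\pi/q}$ the two effects cancel. We will show that, asymptotically, no filter does damage sooner.

Efficient algorithms under known truncation exist for Gaussians [Das+18], linear regression [Das+19] and exponential families [LWZ23]. Recent work treats unknown truncation sets [LMZ24; Kou+26; VW26], for which there are also statistical query lower bounds [Dia+24]. In all these works the truncated variable is itself observed. In coarse Gaussian estimation it is hidden, but nothing is deleted. There, identifiable convex partitions are tractable [Kal+26] and general partitions are NP-hard [Fot+21]. Bounded deletion probabilities with an *unknown* mechanism are studied in [Ros87; Ver+26]. Margin thresholds in logit models go back to [Kri77; Lio84], and a different gap between two and more classes arises under label noise [Dia+25]. We know of no published recovery guarantee or hardness result for multiclass softmax regression in the model of [IZD20].

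**Our Contributions.** The filter is known throughout, and in this summary the range of the logits is bounded by a constant.

We first treat *margin filters*, which are arbitrary functions of the label and of its lead over the runner-up. With two classes every filter has this form, so these directly extend the setting of [IZD20]. For $q\ge3$ and balanced surviving labels, we obtain squared error $O(q^2d\log n/n)$ from $n$ surviving samples, however small the survival probability (Theorem 1). Balance is automatic if the filter ignores the label. The running time is polynomial in the input size and the inverse survival probability.

We then treat *arbitrary* filters that delete each sample with probability at most $\eta\le1/2$. Fix $\gamma\in(0,1)$ and let $q$ be large.

- If $\eta\le(1-\gamma)\sqrt{2\pi/q}$, the same error rate is attained in polynomial time (Theorem 2).
- If $\eta\ge(1+\gamma)\sqrt{2\pi/q}$, the worst-case error is of order $\eta\sqrt q$ even with unlimited data. This is the order obtained by ignoring the filter. Recovery is also NP-hard, under randomized reductions, on instances with inverse-polynomial identifiability (Theorem 3).
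- On such instances, inverse-polynomial accuracy is reachable in time $\exp(\tilde O(\eta^2qd))$ (Theorem 4). For $d\ge\eta^2q$, the randomized Exponential Time Hypothesis (ETH) gives a matching exponent up to logarithms (Theorem 3).

Informally, deleting an $\eta$ fraction of the samples can force exhaustive search over an $\eta^2$ fraction of the $qd$ parameters.

## 2 A Framework for Multiclass Learning under Truncation

### 2.1 Preliminaries

**Definition 1** (Truncated softmax model). A covariate $x\in\mathbb R^d$ has latent scores $z=W^*x+\epsilon\in\mathbb R^q$, where $\epsilon$ has independent standard Gumbel coordinates. The sample survives with probability $\phi(z)$, in which case we observe $x$ and $y=\arg\max_jz_j$. Deleted samples leave no record. The filter $\phi:\mathbb R^q\to[0,1]$ is measurable, is given by an evaluation oracle, and depends only on differences of scores.

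This is Definition 1 of [IZD20] with latent vector $(z_j-z_q)_{j<q}$ and an arbitrary filter on that vector. For $q=2$ it is their truncated logistic model.

For logits $\mu\in\mathbb R^q$ define
$$s_j(\mu)=\frac{e^{\mu_j}}{\sum_ie^{\mu_i}},\qquad a_j(\mu)=\mathbb E[\phi(z)\mid y=j],\qquad p_j(\mu)=\frac{s_j(\mu)a_j(\mu)}{\sum_is_i(\mu)a_i(\mu)}.$$
All three are unchanged when a constant is added to every logit. We condition on the surviving covariates $x_1,\dots,x_n$ and assume they span $\mathbb R^d$. The labels are then independent, with $y_i\sim p(W^*x_i)$. We measure error by
$$\|W\|_X^2=\frac1n\sum_i\|Wx_i\|^2 .$$
If $\frac1n\sum_ix_ix_i^\top\succeq cI$, this is at least $c\|W\|_F^2$.

**Assumption 1** (Logit range). For a known $R\ge1$, the matrix $W^*$ lies in $\Theta=\{W:Wx_i\in K\text{ for all }i\}$, where
$$K=\Big\{\mu:\ \sum_j\mu_j=0,\ \ \max_j\mu_j-\min_j\mu_j\le R\Big\}.$$

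Centering loses no generality. The assumption in [IZD20] is that each label occurs and survives with probability at least $\alpha$ at each $x_i$. That implies a logit range of at most $\log(1/\alpha)$.

The set $\Theta$ is convex and has diameter at most $R\sqrt q$. On $K$ we have $e^{-R}/q\le s_j\le e^R/q$, and hence $\|s\|^2\le e^R/q$. We write $c,C$ for positive constants that may change from line to line. We count real arithmetic operations and suppress the exponentially small error of solving convex programs.

**Definition 2** (Two families of filters). A *margin filter* has the form $\phi(z)=\phi_y(z_y-\max_{i\ne y}z_i)$, where each $\phi_j:[0,\infty)\to[0,1]$ is positive on a set of positive measure. An *$\eta$-filter* is any filter with $\phi\ge1-\eta$ everywhere.

We use the classical description of softmax as an exponential race. The times $t_i=e^{-z_i}$ are independent exponentials with rates $e^{\mu_i}$, and $y$ is the index of the smallest. Let $Q_\mu$ be the law of independent exponentials $T_0,T_1,\dots,T_q$ with rates $\sum_ie^{\mu_i},e^{\mu_1},\dots,e^{\mu_q}$. By memorylessness, given $y=j$ the vector $t$ is distributed as $(T_0+T_i\mathbf 1_{i\ne j})_{i}$. Let $F_j(T)$ be the value of the filter at the corresponding scores. Then
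$$a(\mu)=\mathbb E_{T\sim Q_\mu}F(T).\tag{1}$$
Thus one draw of $T$ gives unbiased estimates of all $q$ survival probabilities.

**Lemma 1.** *For all $\mu,\delta\in\mathbb R^q$, we have $\mathrm{TV}(Q_{\mu+\delta},Q_\mu)\le\|\delta\|$. If $\|\delta\|_\infty\le2R$, then $\mathrm{KL}(Q_{\mu+\delta}\|Q_\mu)\le e^{2R}\|\delta\|^2$.*

*Proof.* The log-rates differ by $\delta_0,\delta_1,\dots,\delta_q$, where $\delta_0=\log\sum_js_j(\mu)e^{\delta_j}$ satisfies $|\delta_0|\le\|\delta\|_\infty$. Any smooth path of positive densities obeys
$$\mathrm{TV}(f_0,f_1)\le\tfrac12\int_0^1\mathbb E_{f_u}|\partial_u\log f_u|\,du.\tag{2}$$
Interpolating the log-rates linearly gives a centered score $\partial_u\log f_u$ with variance $\sum_{i=0}^q\delta_i^2\le2\|\delta\|^2$. This proves the first claim. The divergence equals $\sum_{i=0}^q(\delta_i+e^{-\delta_i}-1)$, and each term is at most $e^{2R}\delta_i^2/2$. ∎

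In particular, every $\eta$-filter satisfies
$$|a_j(\mu+\delta)-a_j(\mu)|\le\eta\,\mathrm{TV}(Q_{\mu+\delta},Q_\mu)\le\eta\|\delta\|.\tag{3}$$

### 2.2 Approach

The truncated log-likelihood need not be concave even for two classes [IZD20]. We replace its gradient by a direction that is easier to control. Choose a *reference distribution* $r=r(\mu)$ on the labels and set
$$v(\mu,y)=\frac{r_y}{p_y(\mu)}\,(e_y-r).$$
This has mean zero when $y\sim p(\mu)$. We will show that its mean points toward the true logits: for all $\mu\in K$ and every $\mu^*=W^*x_i$,
$$\mathbb E_{y\sim p(\mu^*)}\langle v(\mu,y),\mu^*-\mu\rangle\ge\kappa\|\mu^*-\mu\|^2,\qquad \mathbb E_{y\sim p(\mu^*)}\|v(\mu,y)\|^2\le V.\tag{4}$$

**Reweighted SGD.** Write $\|W\|_M^2=\operatorname{tr}(WMW^\top)$. Start with $W_1=0$ and $M_0=\frac1n\sum_ix_ix_i^\top$. For $t=1,\dots,n$:

1. Set $M_t=M_{t-1}+x_tx_t^\top$, $\ \mu_t=W_tx_t$ and $v_t=v(\mu_t,y_t)$.
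2. Let $W_{t+1}$ be the $\|\cdot\|_{M_t}$-projection of $W_t+\kappa^{-1}v_tx_t^\top M_t^{-1}$ onto $\Theta$.

Output the $\hat W\in\Theta$ that minimizes $\sum_t\|\hat Wx_t-\mu_t\|^2$.

Given (4), the analysis is a standard combination of GLM-tron [Kak+11] and the online Newton step [HAK07].

**Lemma 2.** *If (4) holds, then $\mathbb E\|\hat W-W^*\|_X^2\le\big(qR^2+\kappa^{-2}Vd\log(n+1)\big)/n$.*

*Proof.* Let $\delta_t=W^*x_t-\mu_t$. Since projection does not increase the distance to $W^*$,
$$\|W^*-W_{t+1}\|_{M_t}^2\le\|W^*-W_t\|_{M_{t-1}}^2+\|\delta_t\|^2-\frac2\kappa\langle v_t,\delta_t\rangle+\frac{\|v_t\|^2}{\kappa^2}x_t^\top M_t^{-1}x_t.$$
The label $y_t$ is independent of $W_t$. Take expectations, apply (4), and sum over $t$. Using
$$\sum_tx_t^\top M_t^{-1}x_t\le\log\frac{\det M_n}{\det M_0}=d\log(n+1),$$
we obtain $\sum_t\mathbb E\|\delta_t\|^2\le qR^2+\kappa^{-2}Vd\log(n+1)$. Finally, $(\hat Wx_t)_t$ is the Euclidean projection of $(\mu_t)_t$ onto a convex set containing $(W^*x_t)_t$. Hence $n\|\hat W-W^*\|_X^2\le\sum_t\|\delta_t\|^2$. ∎

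It suffices to compute the weights $1/p_j(\mu_t)$ to relative error $\xi=\min\{1,\kappa/(n\sqrt V)\}$. This replaces $V$ by $4V$ and adds at most $2n\xi R\sqrt{qV}/\kappa\le2qR^2$ to the sum above. Simulating the model achieves this accuracy at all steps, except with probability $1/n$. The cost is polynomial in $n$, $q$, $1/\xi$ and $1/\min_{j,\mu\in K}s_j(\mu)a_j(\mu)$. The failure event adds at most $qR^2/n$ to the expected error. So Lemma 2 holds for the simulated algorithm up to an absolute constant.

### 2.3 Instantiations: Margin Filters and $\eta$-Filters

**Margin filters.** We take $r=s(\mu)$. Then $v$ is the ordinary softmax score, weighted inversely to the survival probability of the observed label. This is the weighting used for choice-based sampling [ML77], except that our weights depend on the unknown parameter and are evaluated at the current iterate.

**$\eta$-filters.** We take $r_j=(1+s_j(\mu))/(q+1)$. The uniform part yields the sharp constant. The term $s_j$ accounts for the winning time $T_0$, and makes the threshold independent of $R$.

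## 3 Theoretical Analysis of Reweighted SGD

In this section a star denotes evaluation at $\mu^*$, and unstarred quantities are evaluated at $\mu$.

### 3.1 Margin Filters

The proof compares an arbitrary margin filter with the limiting filter that keeps only exact ties for first place. With two classes, ties carry no information. With three or more, they still reveal which classes compete for first place.

**Lemma 3.** *Let $q\ge3$, let $\phi$ be a margin filter, and let $\mu,\mu^*\in K$ with $p_j^*\ge b/q$ for all $j$. Then (4) holds with $r=s$, $\ \kappa=e^{-6R}/(12q)$ and $V=2e^{9R}/b$.*

*Proof.* Put $\delta=\mu^*-\mu$ and
$$\ell_j(\mu)=\mu_j-\log\sum_{i\ne j}e^{\mu_i}=\log\frac{s_j}{1-s_j}.$$
This function is concave, with gradient $(e_j-s)/(1-s_j)$. The variable $z_j-\max_{i\ne j}z_i$ is logistic with location $\ell_j$. Writing out its density gives
$$P_j:=s_ja_j=s_j(1-s_j)\,G_j(s_j),\qquad G_j(u)=\int_0^\infty\frac{\phi_j(t)\,e^t}{(u+(1-u)e^t)^2}\,dt.$$
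Each $G_j$ is positive and nondecreasing, because $e^t\ge1$.

The logistic log-density is 1-Lipschitz and $|\ell_j^*-\ell_j|\le2R$, so $P_j^*/P_j\in[e^{-2R},e^{2R}]$. The same holds for $Z^*/Z$, where $Z=\sum_jP_j$. With $w_j=s_j^*(1-s_j^*)$,
$$\frac{Z^*}{Z}\,\mathbb E\langle v,\delta\rangle=\sum_jw_j\frac{G_j(s_j^*)}{G_j(s_j)}\langle\nabla\ell_j(\mu),\delta\rangle\ \ge\ \sum_jw_j\frac{G_j(s_j^*)}{G_j(s_j)}(\ell_j^*-\ell_j)\ \ge\ \sum_jw_j(\ell_j^*-\ell_j).$$
The first inequality is concavity. The second holds term by term, since $G_j(s_j)$ and $\ell_j$ are both nondecreasing in $s_j$. The right side no longer involves the filter.

That right side equals $H(\mu^*)-H(\mu)$ for the concave function $H=\sum_jw_j\ell_j$. Moreover $\nabla H(\mu^*)=\sum_js_j^*(e_j-s^*)=0$.

At any point of $K$, the quantity $-\delta^\top\nabla^2\ell_j\,\delta$ is the variance of $\delta_i$ when $i$ is drawn from the softmax conditioned on $i\neq j$. It is therefore at least $e^{-2R}q^{-2}\sum(\delta_i-\delta_{i'})^2$, summed over the pairs $\{i,i'\}$ that avoid $j$. Each pair avoids $q-2$ indices, the sum over all pairs is $q\|\delta\|^2$, and $w_j\ge e^{-2R}/(2q)$. Hence
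$$-\delta^\top\nabla^2H\,\delta\ \ge\ \frac{e^{-4R}(q-2)}{2q^2}\|\delta\|^2\ \ge\ \frac{e^{-4R}}{6q}\|\delta\|^2 .$$
Taylor's theorem at $\mu^*$, together with $Z/Z^*\ge e^{-2R}$, gives the stated $\kappa$. Finally,
$$\mathbb E\|v\|^2\le2\sum_j\Big(\frac{p_j^*}{p_j}\Big)^2\frac{s_j^2}{p_j^*}\le2e^{8R}\,\frac qb\,\|s\|^2\le\frac{2e^{9R}}b.\qquad∎$$

If all $\phi_j$ coincide, the Lipschitz property also gives $P_j/P_i\ge e^{-|\ell_j-\ell_i|}\ge e^{-2R}$. Lemmas 2 and 3 now yield our first theorem.

**Theorem 1** (Main result for margin filters). *Let $q\ge3$, let Assumption 1 hold, and let $\phi$ be a margin filter with $p_j(W^*x_i)\ge b/q$ for all $i,j$. If $\phi_1=\dots=\phi_q$, this condition always holds with $b=e^{-2R}$. Reweighted SGD satisfies*
$$\mathbb E\|\hat W-W^*\|_X^2\le\frac{Ce^{21R}}{b}\cdot\frac{q^2d\log(n+1)}{n}.$$
*It runs in time $\mathrm{poly}(n,q,d,e^R,1/\alpha)$, given a lower bound $\alpha$ on all the probabilities $s_j(W^*x_i)\,a_j(W^*x_i)$.*

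For comparison, maximum likelihood without truncation has asymptotic squared error $q(q-1)d/n$ at $W^*=0$.

### 3.2 Arbitrary Filters below the Threshold

An $\eta$-filter can react to a change of logits only as much as (3) allows. The next lemma compares this reaction with the direct effect of the change. It is proved in Appendix A. Let $g(u)=u(e^u-1)$, and note that
$$g(u)\ge|u|(1-e^{-|u|})\ge\frac{u^2}{1+|u|}.\tag{5}$$

**Lemma 4.** *For any $\mu,\delta\in\mathbb R^q$, let $G=\sum_j(1+s_j)g(\delta_j)$. Then*
$$\mathrm{TV}(Q_{\mu+\delta},Q_\mu)\cdot\Big(G+\sum_j(1+s_j)|\delta_j|\Big)\le\Big(\sqrt{\frac q{2\pi}}+7q^{1/4}\Big)G.$$

**Theorem 2** (Main result below the threshold). *Let Assumption 1 hold, and let $\phi$ be any $\eta$-filter with*
$$\lambda:=\frac\eta{1-\eta}\Big(\sqrt{\frac q{2\pi}}+7q^{1/4}\Big)<1 .$$
*Reweighted SGD runs in time $\mathrm{poly}(n,q,d,e^R,1/(1-\lambda))$ and satisfies*
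$$\mathbb E\|\hat W-W^*\|_X^2\le\frac{Ce^{10R}}{(1-\lambda)^2}\cdot\frac{q^2d\log(n+1)}{n}.$$
*In particular, $\lambda\le1-\gamma/2$ whenever $\eta\le(1-\gamma)\sqrt{2\pi/q}$ and $q\ge q_0(\gamma)$.*

*Proof.* The hypothesis implies $\eta<1/2$. Let $\delta$ be $\mu^*-\mu$ shifted by a constant so that $\sum_jr_j\delta_j=0$. Then $\|\delta\|_\infty\le2R$ and $\|\delta\|\ge\|\mu^*-\mu\|$. The shift does not affect $\langle v,\delta\rangle$, because the coordinates of $v$ sum to zero. We have
$$\frac{p_j^*}{p_j}=\frac{e^{\delta_j}a_j^*/a_j}{Z'},\qquad Z'=\sum_jp_je^{\delta_j}\frac{a_j^*}{a_j}\le2e^{2R}.$$
Therefore
$$(q+1)Z'\,\mathbb E\langle v,\delta\rangle=\sum_j(1+s_j)\,\delta_je^{\delta_j}\frac{a_j^*}{a_j}=G+\sum_j(1+s_j)\,\delta_je^{\delta_j}\Big(\frac{a_j^*}{a_j}-1\Big).$$
By (3), $|a_j^*/a_j-1|\le\frac\eta{1-\eta}\mathrm{TV}(Q_{\mu+\delta},Q_\mu)$. Also $|u|e^u\le|u|+g(u)$. Lemma 4 therefore bounds the last sum by $\lambda G$ in absolute value.

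By (5), $G\ge e^{-2R}\|\delta\|^2$. So the first part of (4) holds with $\kappa=(1-\lambda)e^{-4R}/(4q)$. Since $r_j\le2/q$ and $p_j\ge e^{-R}/(2q)$, the second part holds with $V=32e^{2R}$. Lemma 2 completes the proof. ∎

## 4 Statistical and Computational Limits above the Threshold

To separate computational difficulty from lack of information, we use a quantitative identifiability condition, similar to information preservation in [Fot+21].

**Definition 3.** Let $\Delta(W)^2=\frac1n\sum_i\|p(Wx_i)-p(W^*x_i)\|^2$. An instance is *$\omega$-identifiable* if $\Delta(W)\ge\omega\|W-W^*\|_X$ for all $W\in\Theta$.

### 4.1 Lower Bounds

Fix $\gamma\in(0,1)$. In this subsection and in Appendix B, constants may depend on $\gamma$.

We first make the example of Section 1 precise. A *block* consists of two disjoint sets $A,B$ of $m$ classes each. Put
$$\eta_m=(1+\gamma/2)\sqrt{\pi/m},\qquad S=\operatorname{sign}\Big(\sum_{i\in B}t_i-\sum_{i\in A}t_i\Big).$$
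A sample with label in the block is deleted with probability $\eta_m$ if $y\in A$ and $S=1$, or if $y\in B$ and $S=-1$. Otherwise it is kept.

The winning time $T_0$ cancels in $S$. So for $j$ in the block, $a_j$ depends only on the block's logits $\nu\in\mathbb R^{2m}$. Given a label outside the block, the mean of $S$ is also a function of $\nu$ alone, which we call $\psi(\nu)$. Define $\Psi_j(\nu)=\nu_j+\log a_j(\nu)$. Let $u(\nu)$ be the mean of $\nu$ on $A$ minus its mean on $B$.

The next lemma, proved in Appendix B, says that a block has three states that its labels cannot distinguish.

**Lemma 5.** *For $m\ge m_0(\gamma)$, there are vectors $\nu^{-1}$, $\nu^0=0$, $\nu^1$ and numbers $u_*\ge c/\sqrt m$, $\psi_*\ge c$ with the following properties.*

1. *For $\sigma\in\{-1,0,1\}$, we have $\Psi(\nu^\sigma)=\Psi(0)$, $\ \|\nu^\sigma\|_\infty\le1/4$, $\ u(\nu^\sigma)=\sigma u_*$ and $\psi(\nu^\sigma)=\sigma\psi_*$.*
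2. *If $\|\Psi(\nu)-\Psi(0)\|_\infty\le\xi\le1$, then some $\sigma\in\{-1,0,1\}$ satisfies $\|\nu-\nu^\sigma\|_\infty\le C\xi$ and $\eta_m|\psi(\nu)-\sigma\psi_*|\le C\xi$.*

We reduce from *Unique 3-SAT*, the problem of finding the satisfying assignment of a 3-CNF formula that has exactly one. It has no randomized polynomial-time algorithm unless NP = RP [VV86]. Under the randomized ETH it needs time $2^{\Omega(M)}$ on formulas with $M$ clauses, by the isolation theorem of [Cal+08] and the sparsification lemma of [IPZ01].

**Theorem 3** (Main lower bounds). *For every $\gamma\in(0,1)$ there are $q_0$ and $c>0$ such that the following hold for $R=1$, $\ q\ge q_0$ and $(1+\gamma)\sqrt{2\pi/q}\le\eta\le1/2$.*

*(a) With $d=1$ and all $x_i=1$, there is an $\eta$-filter under which two parameters in $\Theta$ at distance at least $c\eta\sqrt q$ give the same label distribution.*

*(b) Let $d\ge\eta^2q$. There are a polynomial-time computable $\eta$-filter and $\omega,\varepsilon\ge1/\mathrm{poly}(qd)$ with the following property. Unique 3-SAT with at most $c\eta^2qd$ clauses reduces to estimating $W^*$ within $\varepsilon$ in $\|\cdot\|_X$ on $\omega$-identifiable instances. The reduction is randomized and supplies arbitrarily many samples at polynomial cost each.*

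*Consequently, even for fixed $q$ and $\eta$ in this range, the estimation problem in (b) has no polynomial-time algorithm unless NP = RP. Under the randomized ETH it needs time $2^{\Omega(\eta^2qd)}$ as $d\to\infty$, whenever each of $q$ and $1/\eta$ is a constant or a fixed power of $d$ within the stated range.*

*Proof.* Take $m_0$ large enough that $\eta_{m_0}\le1/8$. Let $m$ be the least integer $m\ge m_0$ with $\eta_m\le\eta$, and let $k=\lfloor(q-2)/(2m+2)\rfloor$. We have
$$\pi/\eta^2\le m\le\max\{m_0,\ (1+\gamma/2)^2\pi/\eta^2+1\}.$$
For large $q_0$ it follows that $k\ge1$ and $c\eta^2q\le k\le\eta^2q/6$.

(a) Form $k$ blocks and never delete the other labels. By Lemma 5, the logit vectors $0$ and $(\nu^1,\dots,\nu^1,0,\dots,0)$ have the same weights $e^{\mu_j}a_j$, and hence the same $p$. After centering, both lie in $K$. Their distance is at least $\sqrt{2mk}\,u_*/2\ge c\eta\sqrt q$.

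(b) We store one bit in each pair of a block and a column of $W^*$. A single additional class checks constraints among the bits.

*Step 1: the filter.* Form $k$ blocks, with signs $S_1,\dots,S_k$. Set aside $k$ pairs of *switch* classes $(j_l,j_l')$, one *check* class $\chi$ and one *reference* class $o$. Labels in blocks are filtered as above. If $y=\chi$, the sample survives with probability
$$1-\frac{\eta_m}2+\frac{\eta_m}{2k}\sum_{l=1}^k\operatorname{sign}(z_{j_l}-z_{j_l'})\,S_l .$$
All other labels are always kept. This is an $\eta$-filter. Given $y=\chi$, the $2k$ signs are independent. So, writing $\nu_l$ for the logits of block $l$,
$$a_\chi(\mu)=1-\frac{\eta_m}2+\frac{\eta_m}{2k}\sum_l\tanh\Big(\frac{\mu_{j_l}-\mu_{j_l'}}2\Big)\psi(\nu_l).\tag{6}$$
Below we subtract the reference row from every row of a parameter matrix. Then $\mu_o=0$, and the observed log-odds are $\log(p_j/p_o)=\mu_j+\log a_j$.

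*Step 2: from formulas to equations.* For each variable of the formula, introduce unknowns $v,\bar v$ with $v+\bar v=1$. For each clause, introduce one unknown for each of its at most seven satisfying assignments, and require these to sum to 1. For each variable $v$ of the clause, require that $\bar v$ and the clause's unknowns that set $v$ to true sum to 1. The Boolean solutions correspond bijectively to the satisfying assignments.

Next replace each unknown by seven copies and one complement. Require each copy plus the complement to equal 1, and use the $h$-th copy in the $h$-th position of each earlier equation. The unknowns now fall into eight parts, each of size $O(M)$. Every equation has right side 1 and at most seven terms, with at most one from each part. Every unknown occurs in a two-term equation, so every solution over $\{-1,0,1\}$ is Boolean.

Place the unknowns in distinct cells of a $k\times(d-k)$ array, and call the other cells *blank*. If $k\ge8$, give each part its own rows and its own columns. If $k<8$, put all unknowns in the first row. Since $d\ge6k$, there is room whenever $M\le ckd$.

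A *test* consists of a set $J$ of rows, a set $I$ of columns and a target. An array $\sigma$ passes it if $\sum_{l\in J,i\in I}\sigma_{li}$ equals the target. Each blank cell gives a one-cell test with target 0. Each equation gives a test with target 1, whose rows and columns are those of its unknowns. Its rectangle contains only those unknowns and blank cells.

For a uniquely satisfiable formula, exactly one array $\sigma^*$ over $\{-1,0,1\}$ passes all tests, and it is Boolean. Moreover, every row of $\sigma^*$ has at most one 1 among the columns of any test. For $k\ge8$ this follows from the layout. For $k<8$ it follows from the equations themselves.

*Step 3: the instance.* Name the basis vectors of $\mathbb R^d$ as $e_1,\dots,e_{d-k},f_1,\dots,f_k$. The design consists of:

- these basis vectors;
- the vectors $2f_l$;
- for each test, the vector $\sum_{i\in I}e_i+\sum_{l\in J}f_l$.

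Each of these $D=\mathrm{poly}(qd)$ points is repeated equally often. Let $W^*e_i$ equal $\sigma^*_{li}\nu^1$ on block $l$, and let $W^*f_l$ equal $1/4$ on class $j_l$. All other entries are zero.

At every design point, each block has logits $0$ or $\nu^1$. So its observed log-odds are $\Psi(0)$, and the logit range is at most 1. The sum in (6) equals $\tanh(1/8)\psi_*$ times the target at a test, and vanishes at the other design points. The label distributions therefore do not depend on $\sigma^*$. We can sample them, up to exponentially small numerical error, without solving the formula. (The number $u_*$ is a simple root of an explicit function in Appendix B and is found by bisection.)

The design contains every $e_i$. So an estimate within $\varepsilon=c/\sqrt D$ of $W^*$ determines the value of $u$ on each block of each column to within $u_*/3$. This reveals $\sigma^*$.

*Step 4: identifiability.* Let $W\in\Theta$. Let $\xi$ be the largest difference between the observed log-odds of $W$ and $W^*$, over all classes and design points. Suppose first that $\xi\le\xi_0:=c\eta_m/k$, for a small enough $c$.

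At each design point $x$, the logits of the unfiltered classes are correct to within $\xi$. By Lemma 5, block $l$ is within $C\xi$ of $\nu^{\sigma_l(x)}$ for some $\sigma_l(x)\in\{-1,0,1\}$. The map $u$ is linear, $C\xi$ is a small multiple of $u_*$, and each design point is a sum of at most 14 basis vectors. Hence the integers $\sigma_l(x)$ add exactly. In particular $\sigma_l(2f_{l'})=2\sigma_l(f_{l'})$, which forces $\sigma_l(f_{l'})=0$. At a test we then have $\sigma_l(x)=\sum_{i\in I}\sigma_{li}$, where $\sigma_{li}:=\sigma_l(e_i)$.

At $e_i$ the switch logits are $O(\xi)$, and at $f_l$ every block is in state 0. By (6), $a_\chi=1-\eta_m/2+O(\xi)$ at every basis vector. So the check logit of $W$ is $O(\xi)$ at every basis vector, and by linearity at every test. Comparing the log-odds of $\chi$ at a test now gives
$$\frac{\eta_m\psi_*\tanh(1/8)}{2k}\,\Big|\sum_{l\in J,\,i\in I}\sigma_{li}-\text{target}\Big|\le C\xi .$$
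By the choice of $\xi_0$, the integer inside the absolute value is zero. Thus $\sigma=\sigma^*$, and every entry of $W-W^*$ is $O(\xi)$. After centering, $\|W-W^*\|_X\le C\sqrt q\,\xi$.

If instead $\xi>\xi_0$, then $\|W-W^*\|_X\le\sqrt q\le\sqrt q\,\xi/\xi_0$. All label probabilities are at least $c/q$, so in both cases $\xi\le Cq\sqrt D\,\Delta(W)$. The instance is therefore $1/\mathrm{poly}(qd)$-identifiable. ∎

### 4.2 A Matching Algorithm

We now use a relative of stochastic EM [CD85]. It simulates the effect of the filter at the current estimate, subtracts that effect from the data, and refits an ordinary softmax model. The simulation is deliberately small. With non-negligible probability it then behaves as if it had been run at $W^*$, and restarts exploit that event.

Whiten the covariates, so that $\|\cdot\|_X$ is the Frobenius norm. Bessel's inequality then gives $\|\frac1n\sum_iu_ix_i^\top\|^2\le\frac1n\sum_i\|u_i\|^2$ for any vectors $u_i$.

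Let $\eta\le1/2$. For $w\in[0,\eta]^q$ define
$$\mathsf b(s,w)_j=\frac{s_j(\langle s,w\rangle-w_j)}{1-\langle s,w\rangle},\qquad\text{so that}\qquad p=s+\mathsf b(s,1-a).$$
The factor multiplying $s_j$ is at most $2\eta$ in absolute value and is 4-Lipschitz in $\langle s,w\rangle$. The map $\mu\mapsto s(\mu)$ is $(e^R/q)$-Lipschitz on $K$. So for $\mu,\mu'\in K$,
$$\|\mathsf b(s(\mu),w)\|\le\frac{2\eta e^{R/2}}{\sqrt q},\qquad\|\mathsf b(s(\mu),w)-\mathsf b(s(\mu'),w)\|\le\frac{6\eta e^{3R/2}}q\|\mu-\mu'\|.\tag{7}$$

Let $Y=\frac1n\sum_ie_{y_i}x_i^\top$ and $w_i^*=1-a(W^*x_i)$. The bias that truncation causes in $Y$ is
$$B^*=\frac1n\sum_i\mathsf b(s(W^*x_i),w_i^*)\,x_i^\top.$$
Given a guess $B$ for it, define
$$\mathrm{Fit}(B)=\arg\min_{W\in\Theta}\ \frac1n\sum_i\log\sum_je^{(Wx_i)_j}-\langle Y-B,W\rangle .$$
The objective is $(e^{-R}/q)$-strongly convex on $\Theta$, and its gradient at $W^*$ is $(\mathbb EY-Y)+(B-B^*)$. Hence
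$$\|\mathrm{Fit}(B)-W^*\|\le\zeta+qe^R\|B-B^*\|,\qquad \zeta:=qe^R\|Y-\mathbb EY\|,\tag{8}$$
where $\mathbb E\zeta^2\le q^2e^{2R}d/n$. By (7), the estimator $\mathrm{Fit}(0)$, which ignores the filter, has error at most $\zeta+\rho_0/2$, where $\rho_0=4e^{3R/2}\eta\sqrt q$. So Theorem 3(a) is tight up to a constant.

**Lemma 6.** *Let $\eta\le e^{-3R}/48$, fix the data, and let $8\zeta\le\rho\le\rho_0$. Given $\rho$ and $W\in\Theta$ with $\|W-W^*\|\le\rho$, one can compute $W'\in\Theta$ in expected time $\mathrm{poly}(n,q,d,e^R,1/\rho)$ such that*
$$\Pr\big[\|W'-W^*\|\le\rho/2\big]\ge\tfrac14\exp(-Ce^{5R}\eta^2qd).$$

*Proof.* Repeat the following independently $N=\lceil128e^{3R}\eta^2qd/\rho^2\rceil$ times. Draw $i$ uniformly from $[n]$, and draw an integer $L\ge0$ with $\Pr[L\ge l]=2^{-l}$. Draw independent copies $U^0,\dots,U^L$ of $1-F(T)$ with $T\sim Q_{Wx_i}$. With $s=s(Wx_i)$, set
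$$\hat{\mathsf b}_j=s_j\big(\langle s,U^0\rangle-U_j^0\big)\sum_{l=0}^L\ \prod_{h=1}^l2\langle s,U^h\rangle .$$
The last factor is the standard unbiased estimator of a geometric series by random truncation. It is at most 2, so $\|\hat{\mathsf b}\|\le2\eta e^{R/2}/\sqrt q$. Let $B$ be the average of the $N$ matrices $\hat{\mathsf b}x_i^\top$, and return $W'=\mathrm{Fit}(B)$.

Consider an *ideal* experiment in which each $T$ is drawn from $Q_{W^*x_i}$ and nothing else changes. There, (1) gives $\mathbb E[\hat{\mathsf b}\mid i]=\mathsf b(s(Wx_i),w_i^*)$. By (7) and Bessel's inequality,
$$qe^R\|\mathbb EB-B^*\|\le6\eta e^{5R/2}\rho\le\rho/8.$$
Also
$$q^2e^{2R}\,\mathbb E\|B-\mathbb EB\|^2\le4e^{3R}\eta^2qd/N\le\rho^2/32 .$$
By Markov's inequality and (8), the event $E=\{\|W'-W^*\|\le\rho/2\}$ has ideal probability at least $1/2$.

Each repetition uses two draws of $T$ on average. By Lemma 1 and the chain rule,
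$$\mathrm{KL}(\text{ideal}\,\|\,\text{actual})\le2Ne^{2R}\rho^2\le288e^{5R}\eta^2qd.$$
Data processing gives $\mathrm{KL}\ge\frac12\log(1/\Pr_{\text{actual}}[E])-\log2$, which proves the lemma. ∎

**Theorem 4** (Main algorithm above the threshold). *Let Assumption 1 hold, let $\phi$ be any $\eta$-filter with $\eta\le1/2$, and let $\omega,\varepsilon\in(0,1)$. Suppose the instance is $\omega$-identifiable and $n\ge\mathrm{poly}(q,d,e^R,1/\omega,1/\varepsilon)$. Then one can find $\hat W$ with $\|\hat W-W^*\|_X\le\varepsilon$, with probability at least $0.9$, in expected time*
$$\mathrm{poly}(n)\cdot\Big(\frac q{\omega\varepsilon}\Big)^{e^{O(R)}(1+\eta^2qd)} .$$

*Proof.* Put $\rho_*=c\omega\varepsilon$ for a small absolute constant $c$. We first build a list containing a point within $\rho_*$ of $W^*$.

If $\eta>e^{-3R}/48$, take a cubic grid of spacing $\rho_*/\sqrt{qd}$ in the ball of radius $2R\sqrt q$ and project it onto $\Theta$. Its size is at most $(CR\sqrt q/\rho_*)^{qd}$, which is within the claimed bound.

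Otherwise, note that $\zeta\le\rho_*/8$ with probability $0.99$. Start from $\mathrm{Fit}(0)$, and apply Lemma 6 with $\rho=\rho_0,\rho_0/2,\dots$ for as long as $\rho>\rho_*$. There are $O(\log(q/\omega\varepsilon))$ stages. So one run ends within $\rho_*$ of $W^*$ with probability at least $(q/\omega\varepsilon)^{-O(1+e^{5R}\eta^2qd)}$. Make five times the reciprocal of this number of independent runs. With probability $0.99$, one of them succeeds.

To select from the list, use the loss $\mathcal L(W)=\frac1n\sum_i\|e_{y_i}-p(Wx_i)\|^2$. It satisfies $\mathbb E[\mathcal L(W)-\mathcal L(W^*)]=\Delta(W)^2$. By (3), $p$ is $O(1)$-Lipschitz, and hence so are $\mathcal L$ and $\Delta$. Hoeffding's inequality on a net of $\Theta$ shows that, with probability $0.99$,
$$\sup_{W\in\Theta}\big|\mathcal L(W)-\mathcal L(W^*)-\Delta(W)^2\big|\le\omega^2\varepsilon^2/10 .$$
Estimate $\mathcal L$ on the whole list to the same accuracy by simulation, with failure probability $0.01$, and return the minimizer. It satisfies $\Delta(\hat W)^2\le C\rho_*^2+0.4\,\omega^2\varepsilon^2\le\omega^2\varepsilon^2$. Identifiability completes the proof. ∎

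## 5 Conclusion

For softmax regression with bounded logits, knowing the filter is not always enough to remove truncation bias. It is enough for margin filters under which every label can survive, and for arbitrary filters whose deletion probabilities stay below $(1-o(1))\sqrt{2\pi/q}$. Beyond that threshold, some filters destroy identifiability and others make recovery intractable under standard complexity assumptions. A general guarantee for the framework of [IZD20] must therefore restrict the structure or the strength of the filter.

Inequality (4) concerns one covariate at a time. So for the filters of Theorems 1 and 2, the truncated label distribution determines the centered logits of any response function, including a neural network. We make no claim about efficiently training such models. Our proofs also rely on Gumbel noise, and the corresponding threshold for multinomial probit regression remains open.

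## A Proof of Lemma 4

We use the mean central limit theorem [Gol10]. It states that if $X$ is a sum of independent centered variables $X_j$ with total variance $\rho^2>0$, then its Wasserstein-1 distance from $\mathcal N(0,\rho^2)$ is at most $\rho^{-2}\sum_j\mathbb E|X_j|^3$.

**Small and large coordinates.** Assume $G>0$, since otherwise $\delta=0$. Write $\mathrm{TV}$ for $\mathrm{TV}(Q_{\mu+\delta},Q_\mu)$, and define $\delta_0$ as in Lemma 1. The function $w\mapsto(w-1)\log w$ is convex, so $g(\delta_0)\le\sum_js_jg(\delta_j)$. Hence $\sum_{i=0}^qg(\delta_i)\le G$. Set
$$\tau=q^{-1/4}\min\{1,\sqrt G\},\qquad \mathcal F=\{j\in[q]:|\delta_j|\le\tau\},$$
$$\rho^2=\sum_{j\in\mathcal F}\delta_j^2,\qquad G'=\sum_{i\in\{0,\dots,q\}\setminus\mathcal F}g(\delta_i).$$
By (5),
$$\rho^2+G'\le(1+\tau)G\le2G.\tag{9}$$

**A path between the two laws.** We join $Q_\mu$ to $Q_{\mu+\delta}$ through product measures. For $j\in\mathcal F$, interpolate the log-rate linearly. These coordinates contribute $X=\sum_{j\in\mathcal F}\delta_j(1-E_j)$ to the score, where the $E_j$ are independent standard exponentials.

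For each other coordinate $i$, move the square root of its density at constant speed along the great-circle arc in $L^2$. The arc has length $\theta_i$, where $\cos\theta_i=\operatorname{sech}(\delta_i/2)$. The score of this coordinate has mean zero and variance $4\theta_i^2$. Since $\theta_i=\frac12\int_0^{|\delta_i|}\operatorname{sech}(t/2)\,dt$, Cauchy–Schwarz and (5) give
$$4\theta_i^2\le2|\delta_i|\tanh(|\delta_i|/2)\le2g(\delta_i).$$
So at every point of the path the score is $X+X'$, where $X'$ is centered, is independent of $X$, and has variance at most $2G'$. From (2) and (9),
$$\mathrm{TV}\le\min\{1,\sqrt G\}=q^{1/4}\tau.\tag{10}$$

**The sharp constant.** Suppose $\rho>0$, and let $N$ be standard normal. The function $w\mapsto\mathbb E|\rho N+w|$ is even, equals $\rho\sqrt{2/\pi}$ at zero, and has second derivative at most $\sqrt{2/\pi}/\rho$. Thus
$$\rho\,\mathbb E|\rho N+X'|\le\sqrt{2/\pi}\,(\rho^2+G').$$
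Since $\mathbb E|1-E_j|^3\le3$, replacing $X$ by $\rho N$ changes $\mathbb E|X+X'|$ by at most $3\tau$. By (2) and (9),
$$\rho\,\mathrm{TV}\le\frac{(1+\tau)G}{\sqrt{2\pi}}+\frac32\tau\rho\le\Big(\frac1{\sqrt{2\pi}}+3q^{-1/4}\Big)G.\tag{11}$$
This also holds trivially when $\rho=0$.

**Conclusion.** By (5), every $j\in[q]\setminus\mathcal F$ satisfies $|\delta_j|\le2g(\delta_j)/\tau$. Therefore
$$G+\sum_j(1+s_j)|\delta_j|\le G+\sqrt q\,\rho+\tau+\frac{2G}\tau .$$
Multiply by $\mathrm{TV}$. By (10) and (11), the four resulting terms are at most $G$, $\ (\sqrt{q/2\pi}+3q^{1/4})G$, $\ G$ and $2q^{1/4}G$. Their sum is at most $(\sqrt{q/2\pi}+7q^{1/4})G$. ∎

## B Proof of Lemma 5

The functions $a_j$ of a block are the same as in the model containing only its $2m$ classes, so we work in that model. Since $\eta_m\sqrt m\le C$, Lemma 1 and (3) show that $\Psi$ and $\eta_m\psi$ are $C$-Lipschitz for the sup norm. Also $\Psi(\nu+w\mathbf 1)=\Psi(\nu)+w\mathbf 1$ for every real $w$.

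**Logits constant on each half.** Suppose $\nu$ is constant on $A$ and on $B$, and let $u=u(\nu)$. Let $\Gamma_{m-1}$ and $\Gamma_m'$ be independent Gamma variables with the indicated shapes, and put
$$\beta(u)=\Pr[\log(\Gamma_{m-1}/\Gamma'_m)<u].$$
By the race representation, $a_j=1-\eta_m\beta(u)$ on $A$ and $a_j=1-\eta_m\beta(-u)$ on $B$. So the values of $\Psi$ on the two halves differ by the odd function
$$h(u)=u+\log(1-\eta_m\beta(u))-\log(1-\eta_m\beta(-u)).$$

Let $\varsigma=\sqrt{2/m}$ and $H_m(w)=h(\varsigma w)/\varsigma$. We have
$$\beta'(u)=\frac{(2m-2)!}{(m-2)!\,(m-1)!}\cdot\frac{e^{-u/2}}{(2\cosh(u/2))^{2m-1}} .$$
By Stirling's formula, $\varsigma\beta'(\varsigma w)$ converges locally uniformly to the standard normal density. Also $\eta_m/\varsigma=(1+\gamma/2)\sqrt{\pi/2}$. So $H_m$ converges in $C^1$ on compact sets to the odd function $H$ with
$$H'(w)=1-(1+\gamma/2)e^{-w^2/2}.$$

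This $H$ has $H'(0)<0$, is strictly convex on $(0,\infty)$, and tends to infinity. It therefore has exactly three zeros $0,\pm w_*$, all simple. Moreover $|H_m(w)-w|\le C$ for all $w$. It follows that, for large $m$, the function $h$ has exactly three zeros $0,\pm u_*$, all simple, that $u_*/\varsigma\to w_*$, and that
$$|h(u)|\ge c\cdot\operatorname{dist}(u,\{0,\pm u_*\})\qquad\text{for all }u.\tag{12}$$

**Part 1.** Let $\nu^\sigma$ be constant on each half with $u(\nu^\sigma)=\sigma u_*$. Then $\Psi(\nu^\sigma)$ is a constant vector, and we shift $\nu^\sigma$ so that it equals $\Psi(0)$. Since $\nu_j^\sigma=\log a_j(0)-\log a_j(\nu^\sigma)$, we get $\|\nu^\sigma\|_\infty\le2\eta_m\le1/4$.

By symmetry $\psi(\nu^\sigma)=\sigma\psi_*$, where $\psi_*=2\Pr[\log(\Gamma_m/\Gamma_m')<u_*]-1$. By the central limit theorem, $\psi_*$ converges to $\Pr[|N|<w_*]>0$ for a standard normal $N$.

**Part 2.** Let $i,j$ lie in the same half, with $\nu_i\ge\nu_j$. Swapping $t_i$ and $t_j$ preserves the filter and exchanges the events $\{y=i\}$ and $\{y=j\}$. On $\{y=i\}$, the density of $t$ is at least its density at the swapped point, because the ratio is $\exp((e^{\nu_i}-e^{\nu_j})(t_j-t_i))\ge1$. Integrating this nonnegative difference against $\phi\ge1-\eta_m$ gives
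$$s_ia_i-s_ja_j\ge(1-\eta_m)(s_i-s_j).$$
Dividing by $s_ja_j\le s_j$ yields
$$e^{2\xi}-1\ge e^{\Psi_i-\Psi_j}-1\ge(1-\eta_m)(e^{\nu_i-\nu_j}-1).$$

So $\nu$ is within $C\xi$, in sup norm, of the vector $\bar\nu$ obtained by averaging over each half. By the Lipschitz bound, $\|\Psi(\bar\nu)-\Psi(0)\|_\infty\le C\xi$, and hence $|h(u(\bar\nu))|\le C\xi$. By (12), $\bar\nu$ is within $C\xi$ of $\nu^\sigma+w\mathbf 1$ for some $\sigma$ and some real $w$. Since $\Psi(\nu^\sigma+w\mathbf 1)=\Psi(0)+w\mathbf 1$, the Lipschitz bound forces $|w|\le C\xi$. Thus $\|\nu-\nu^\sigma\|_\infty\le C\xi$. The claim about $\psi$ follows from its Lipschitz bound. ∎
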